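# Exact Risk of Least Squares via Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over a class of ReLU networks is a basic estimator in the statistical theory of deep learning. For the usual architectures its risk bounds exceed the minimax rate $\phi_n$ by logarithmic factors, and Schmidt-Hieber suggested that the factor $L\log^2n$ in his bound is an artifact of the proof. We show that it is not. For networks of width $N$ and depth $L$, put $P=N^2L^2\log N$. When $P$ lies between a constant multiple of $n\phi_n$ and $n$, every least squares estimator has risk of exact order $P/n$ at every function of a compositional Hölder class. The proof converts a spline pilot that fits the noise into an explicit network. For larger $P$, we show that the best risk of a nearly trained network follows a double descent curve, with variance term $(P/n)\exp\{-\Theta(P/n)\}$.

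## 1 Introduction

Deep networks are fitted by driving down a training loss. Much of their statistical theory therefore studies the minimizer of that loss; see Schmidt-Hieber (2020), Kohler and Langer (2021) and Farrell et al. (2021). A basic question is how accurate this minimizer really is. Suppose that we observe i.i.d. pairs from the model
$$Y_i=f_0(\mathbf X_i)+\epsilon_i,\qquad \mathbf X_i\in[0,1]^d,\quad i=1,\dots,n.$$
Let $\mathcal F$ be a class of networks and let $\mathcal L_n(f)=n^{-1}\sum_i(Y_i-f(\mathbf X_i))^2$. The *risk* and the *training gap* of an estimator $\widehat f$ with values in $\mathcal F$ are
$$R(\widehat f,f_0)=\mathbb E\|\widehat f-f_0\|_{L^2}^2,\qquad \Delta(\widehat f,f_0)=\mathbb E\Big[\mathcal L_n(\widehat f)-\inf_{f\in\mathcal F}\mathcal L_n(f)\Big].$$
We ask for the order of $R$ when $\Delta$ is zero or negligible.

For sparse networks of depth $L$ and compositional $f_0$, Schmidt-Hieber (2020) proved $R=O(\phi_nL\log^2n)$, where $\phi_n$ is the minimax rate. In his Section 3 he describes the factor $L\log^2n$ as "likely an artifact of the proof". Later work removed such factors by changing the estimator or the architecture. Liu, Boukai and Shang (2019) fitted a B-spline pilot estimator and converted it into a network that inherits the minimax rate. Their network does not minimize the loss over $\mathcal F$. Ou and Bölcskei (2024), for univariate Lipschitz functions, and Nagler (2026), for all Hölder balls, attained the minimax rate by least squares over specially sized networks. These are upper bounds, and they leave the behavior of the original estimator open.

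Less is known about lower bounds. Kur and Rakhlin (2021) treat convex classes, which network classes are not. Fan et al. (2024) exhibit a bad near-minimizer under a worst-case distribution, with a bound that is sharp up to logarithms.

This paper shows that the logarithmic factors belong to the estimator. We prove that $R\asymp N^2L^2\log N/n$ for *every* near-minimizer and at *every* $f_0$ in the class, from the optimal network size up to the size at which this quantity is of order one. In particular, with $L\asymp\log n$, Schmidt-Hieber's estimator has risk of exact order $\phi_n\log^3n$. The proof uses the pilot idea of Liu et al. (2019) for the opposite purpose. Our pilot is a spline fitted to the noise. Its network version shows that the minimal loss is very small, and an exponential inequality shows that a network with such a loss cannot be close to $f_0$.

The method has two further consequences. First, it gives the exact rate for other common architectures, including fully connected networks with unbounded weights. Second, it describes the best nearly trained network beyond the interpolation threshold. Mücke and Steinwart (2019) and Lin et al. (2021) constructed accurate interpolating networks with width of order $n$. We show that, in this regime, $R$ and $\Delta$ can vanish together exactly when $N^2L^2\log N/n\to\infty$, and that the minimax rate returns at $N^2L^2\log N$ of order $n\log n$.

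Section 2 sets the notation, and Section 3 states the main theorem, which is proved in Section 4. Section 5 applies it to standard architectures. Section 6 treats overparametrized networks. Two auxiliary proofs and an index of symbols are in the Appendix.

## 2 Preliminaries and Notation

Let $\sigma(y)=\max(y,0)$ act coordinatewise, and let $\sigma_{\mathbf v}(\mathbf y)=\sigma(\mathbf y-\mathbf v)$. A network of depth $L$ is a map
$$\mathbf x\mapsto W_{L+1}\sigma_{\mathbf v_L}W_L\cdots\sigma_{\mathbf v_1}W_1\mathbf x.$$
Its parameters are the entries of the matrices $W_l$ and the shifts $\mathbf v_l$. We write $\mathcal N(N,L)$ for the networks of depth $L$ with $N$ neurons per hidden layer and all parameters in $[-1,1]$. This set increases with $N$ and $L$, since one may add idle neurons and identity layers. A constant neuron supplies an output shift when one is needed.

The $\beta$-Hölder ball of radius $K$ consists of the functions for which the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$, and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of top order, sum to at most $K$. Following Schmidt-Hieber (2020), let $\mathcal G$ be the set of compositions
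$$f_0=g_q\circ\dots\circ g_0,\qquad g_i:I_i^{d_i}\to I_{i+1}^{d_{i+1}}.$$
Here $I_0=[0,1]$, $d_0=d$, $d_{q+1}=1$, and $I_1,\dots,I_{q+1}$ are compact intervals in $[-K,K]$. Each component of $g_i$ depends on at most $t_i$ coordinates and lies in the $\beta_i$-Hölder ball of radius $K$. Put
$$\alpha=\min_{0\le i\le q}\frac{\beta_i}{t_i}\prod_{l>i}\min(\beta_l,1),\qquad \phi_n=n^{-\frac{2\alpha}{2\alpha+1}}.$$
A $\beta$-Hölder ball on $\Omega=[0,1]^d$ corresponds to $q=0$ and $\alpha=\beta/d$.

Fix $F\ge\max(K,1)$, and let $\operatorname{clip}$ denote projection onto $[-F,F]$. With $Q$ the design density, set $\|f\|_{L^2}^2=\int_\Omega f^2Q$, $\|f\|_n^2=n^{-1}\sum_if(\mathbf X_i)^2$ and $\langle\epsilon,f\rangle_n=n^{-1}\sum_i\epsilon_if(\mathbf X_i)$. Sup norms and bounds on functions refer to $\Omega$.

Given $n^2$ points of $\Omega$, consider a smallest subset of $\mathcal F$ that approximates each member of $\mathcal F$ within $1/n$ at all these points. Let $H_n(\mathcal F)$ be the supremum, over the points, of the logarithm of its size. It is nondecreasing in $n$.

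The letters $c,C$ denote positive constants that may change between lines. They, and the constants in $O(\cdot)$ and $\asymp$, do not depend on $n,N,L,f_0$ or the estimator.

## 3 Risk of Trained Neural Networks

We impose one assumption on the data and one on the network class.

**Assumption 1.** The density satisfies $c_Q^{-1}\le Q\le c_Q$ on $\Omega$. The errors are standard normal and independent of the design.

**Assumption 2.** There are constants $\gamma,C_0>0$ and integers $N,L\ge2$, which may depend on $n$, such that $P=N^2L^2\log N\ge n^\gamma$ and the following hold. The members of $\mathcal F$ are continuous and bounded by $F$. Every member of $\mathcal N(N,L)$ that is bounded by $F$ belongs to $\mathcal F$. Finally, $H_n(\mathcal F)\le C_0P$.

We call $P$ the *capacity* of $\mathcal F$. The next lemma follows from standard entropy calculations, which are given in the Appendix.

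**Lemma 1.** *Let $P\ge n^\gamma$. Assumption 2 holds for the functions bounded by $F$ in each of the following families:*

*(a) $\mathcal N(N,L)$;*

*(b) networks of depth $L$ with parameters in $[-1,1]$, at most $s$ of them nonzero, and all widths at least $N:=\lfloor\sqrt{s/((d+2)L)}\rfloor$;*

*(c) networks of width $N$ and depth $L$ with arbitrary real parameters, where either $N\ge n^\gamma$ and $L\le n$, or $N=O(1)$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\rho=P/n$. There are constants $A_0$ and $C_1\ge1$, with $A_0$ free of $C_0$, such that the following holds when $N,L\ge A_0$ and $n$ is large. For every $f_0\in\mathcal G$ and every estimator $\widehat f$ with values in $\mathcal F$,*
$$R(\widehat f,f_0)\le C\big\{P^{-2\alpha}+\rho+\Delta(\widehat f,f_0)\big\}.\tag{3.1}$$
*If $P\ge C_1n\phi_n$, then also*
$$R(\widehat f,f_0)+\Delta(\widehat f,f_0)\ge c\rho e^{-C\rho}-\frac Cn.\tag{3.2}$$
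*Consequently, if $C_1n\phi_n\le P=O(n)$ and $\Delta(\widehat f,f_0)=o(\rho)$, then*
$$R(\widehat f,f_0)\asymp\frac{N^2L^2\log N}{n}.\tag{3.3}$$

The upper bound (3.1) follows from Nagler's approximation theorem and the usual oracle inequality. The new assertion is (3.2). It holds at each $f_0$, including $f_0=0$, and no rule for choosing among minimizers can avoid it. When $n\phi_n\ll P=O(n)$, an estimator can attain the minimax rate only by stopping at least a constant multiple of $P/n$ above the minimal loss, on average.

## 4 Construction of Overfitting Networks

Define the *gain* of a function $f$ by
$$\Gamma(f)=\mathcal L_n(f_0)-\mathcal L_n(f)=2\langle\epsilon,f-f_0\rangle_n-\|f-f_0\|_n^2,$$
so that $\Delta=\mathbb E\sup_{\mathcal F}\Gamma-\mathbb E\Gamma(\widehat f)$. We first construct a network with expected gain of order $\min(\rho,1)$. We then show that such a gain forces a large risk.

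### 4.1 A Pilot Function Through B-splines

Let $\xi$ be the first coordinate of $\mathbf x$, and $\xi_i$ that of $\mathbf X_i$. For $1\le m\le n$, the B-splines of order one on the knots $k/m$ are the indicators $B_k$ of $[k/m,(k+1)/m)$, $0\le k<m$. We regress the noise on them and keep the signs of the coefficients:
$$\psi(\mathbf x)=\sum_k\operatorname{sign}(Z_k)B_k(\xi),\qquad Z_k=\sum_i\epsilon_iB_k(\xi_i),\qquad \operatorname{sign}(0):=1.$$
The pilot $\psi$ is used only to bound the minimal loss, so it may depend on the unobserved noise.

**Lemma 2.** *Under Assumption 1, $\mathbb E\langle\epsilon,\psi\rangle_n\ge c\sqrt{m/n}$.*

*Proof of Lemma 2.* The count $n_k=\sum_iB_k(\xi_i)$ is binomial with mean $\nu_k\ge n/(c_Qm)\ge1/c_Q$. Given the design, $Z_k$ is centered normal with variance $n_k$. By Hölder's inequality,
$$\sqrt{\pi/2}\;\mathbb E|Z_k|=\mathbb E\sqrt{n_k}\ge\frac{(\mathbb En_k)^{3/2}}{(\mathbb En_k^2)^{1/2}}\ge\frac{\nu_k}{\sqrt{1+\nu_k}}\ge c\sqrt{n/m}.$$
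Now use $\langle\epsilon,\psi\rangle_n=n^{-1}\sum_k|Z_k|$. ∎

### 4.2 Network Representation of Spline Coefficients

Liu et al. (2019) give each basis function its own subnetwork, which allows $m=O(N)$. We need $m$ of order $P$, so we store the coefficients in the digits of the weights. This is the bit extraction technique of Bartlett et al. (1998, 2019) and Shen et al. (2022). Versions with bounded weights, and the rescaling used below, appear in Ou and Bölcskei (2024) and Nagler (2026). We give the details because Section 6 needs control of the word length.

In Sections 4.2 and 4.3, $N\ge16$ and $L\ge1$ are arbitrary integers and $P=N^2L^2\log N$. Put
$$r=\lfloor\tfrac14\log_2N\rfloor,\qquad b=2^r,\qquad\lambda=\lceil\log P/\log N\rceil.$$
Then $r\asymp\log N$, $b^2\le\sqrt N$ and $\lambda\le4+2\log L/\log N$. In particular, $\lambda^2=O(L)$.

A map has *type* $(w,\ell,\Lambda)$, where $\Lambda\ge1$, if it equals $\Lambda g$ for some $g\in\mathcal N(w,\ell)$. The following rules come from the homogeneity of $\sigma$ and the identity $y=\sigma(y)-\sigma(-y)$.

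* **(R1)** A network of width $w$ and depth $\ell$ with parameters bounded by $B\ge1$ has type $(w,\ell,B^{\ell+1})$. Divide each matrix by $B$ and the $l$th shift by $B^l$.
* **(R2)** A composition of two maps through $\mathbb R^k$ has type $(\max(w_1,w_2,2k),\ell_1+\ell_2+1,\Lambda_1\Lambda_2)$. Insert the layer $\sigma(\pm g_1)$ and divide the shifts of $g_2$ by $\Lambda_1$.
* **(R3)** A tuple or a sum of maps, computed in parallel, has type $(\sum w_j,\max\ell_j,\max\Lambda_j)$.
* **(R4)** A sum of maps from $\mathbb R$ to $\mathbb R$, computed in series, has type $(\max w_j+4,\sum\ell_j,\max\Lambda_j)$. Four neurons carry the input and the partial sum.
* **(R5)** A scalar map of type $(w,\ell,N^k)$ lies in $\mathcal N(\max(w,2N),\ell+k)$. Make $N$ copies of each of $\sigma(\pm g)$ and add up the copies in each further layer.

Call a scalar map *admissible* if it has type $(O(N),O(L),N^{O(L)})$. By (R5), it then lies in $\mathcal N(AN,AL)$ for a constant $A$. Call a map *small* if it has type $(O(\sqrt N),O(\lambda),N^{O(L)})$. By (R1) and $\lambda^2=O(L)$, a network of width $O(\sqrt N)$ and depth $O(\lambda)$ with parameters bounded by $P^{O(1)}$ is small.

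**Lemma 3.** *Let $M\ge1$ and $\eta\in(0,1]$, with $M$ and $1/\eta$ at most $P^{O(1)}$. There is a small map that equals $\lfloor z\rfloor$ whenever $0\le z\le M$ and $z-\lfloor z\rfloor\le1-\eta$.*

*Proof of Lemma 3.* The function $s_\eta(y)=\sigma(1+y/\eta)-\sigma(y/\eta)$ equals $0$ for $y\le-\eta$ and $1$ for $y\ge0$. Take $h=O(\lambda)$ with $b^h>M$. For $t=h-1,\dots,0$ in turn, replace $z$ by
$$z-b^t\sum_{a=1}^{b-1}s_\eta(z-ab^t).$$
This step preserves the fractional part and moves $z$ from $[0,b^{t+1})$ into $[0,b^t)$. The final value is the fractional part, which we subtract from the input. The width is $O(b)$, the depth is $O(\lambda)$ and the parameters are at most $P^{O(1)}$. ∎

Taking $z=i/u$ and $\eta=1/u$ shows that division with remainder by a fixed integer $u$ is a small map on integers $i$, provided that $i,u\le P^{O(1)}$.

**Lemma 4.** *Let $u=O(N)$, $v=O(L)$ and $\kappa=O(\log P)$ be positive integers with $2m\kappa\le u^2v^2r$. For any words $a_0,\dots,a_{m-1}\in\{0,\dots,2^\kappa-1\}$, there is a map of type*
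$$\big(O(u+\sqrt N),\ O(v+\lambda),\ N^{O(L)}\big)$$
*that sends each $i\in\{0,\dots,m-1\}$ to $a_i$.*

*Proof of Lemma 4.* Put $\mu=\lceil\kappa/r\rceil=O(\lambda)$ and $w=\lfloor\mu r/\kappa\rfloor\ge\mu r/(2\kappa)$. Pack $w$ words into a *block* of $\mu$ digits in base $b$, and pack $v'=\lceil v/\mu\rceil$ blocks into a *string*. Then $u^2v$ strings hold $u^2vv'w\ge m$ words. A string with digits $e_0,e_1,\dots$, padded with zeros, is stored as $\theta^{(0)}$, where
$$\theta^{(t)}=\sum_{j\ge0}2e_{t+j}(2b)^{-j-1}\in[0,1).$$
A small map writes $i$ as $(i_1,\dots,i_5)$ in the mixed radix $(u,u,v,v',w)$. The first three indices select a stored number $\theta_{i_1i_2i_3}$, the fourth selects a block, and the fifth selects a word.

*Step 1: the string.* Compute the indicators $\chi_a(i_k)=\sigma(1-|i_k-a|)$ for $k=1,2$ and $0\le a<u$. Then
$$\theta_{i_1i_2i_3}=\sum_{t<v}\sum_{a'<u}\sigma\Big(\sum_{a<u}\theta_{aa't}\,\chi_a(i_1)+\chi_{a'}(i_2)-1-|i_3-t|\Big),$$
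because a term vanishes unless $a'=i_2$ and $t=i_3$. Evaluate one value of $t$ at a time. Carry along the indicators, the partial sum and the counter $i_3-t$, which decreases by one at each stage. This takes width $O(u)$, depth $O(v)$ and parameters of size $O(N)$.

*Step 2: the start of the block.* Since $b\theta^{(t)}=e_t+\theta^{(t+1)}/2$, we have
$$e_t=\sum_{a=1}^{b-1}s_{1/2}(b\theta^{(t)}-a),\qquad\theta^{(t+1)}=2(b\theta^{(t)}-e_t).\tag{4.1}$$
The required block starts at $t^*=\mu i_4<v$, and $\theta^{(t^*)}=\sum_{t<v}\sigma(\theta^{(t)}-|t^*-t|)$. With a counter as before, this takes width $O(b)$, depth $O(v)$ and parameters of size $O(b)$.

*Step 3: the word.* A further $\mu$ rounds of (4.1) give the block as an integer $z<b^\mu$. If $w=1$, this integer is the word. If $w>1$, then $\mu=1$ and $w\le r<b$. The word is then a function of the integer $z+bi_5<b^2$, and its piecewise linear interpolant has one hidden layer of width $O(b^2)$. In both cases Step 3 is a small map.

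Rules (R1)–(R3) give the stated type. ∎

### 4.3 Gain of the Constructed Network

The signal is handled by the following consequence of Nagler (2026), which is derived in the Appendix.

**Lemma 5.** *There is a constant $A_1$ such that, for every $f_0\in\mathcal G$, some $f^*\in\mathcal N(A_1N,A_1L)$ satisfies $\|f^*\|_{\sup}\le F$ and $\|f^*-f_0\|_{\sup}\le CP^{-\alpha}$.*

**Proposition 1.** *Let Assumption 1 hold, let $n\le P^{2/\gamma}$, and let $n$ be large. There is a constant $A$ such that, for every $f_0\in\mathcal G$, some random $f\in\mathcal N(AN,AL)$ bounded by $F$ satisfies*
$$\mathbb E\Gamma(f)\ge c\min(P/n,1)-CP^{-2\alpha}.$$

*Proof of Proposition 1.* Take $m=\lfloor\min(P,n)\rfloor$ in the pilot $\psi$. Compute $k=\lfloor m\xi\rfloor$ by Lemma 3 with $\eta=1/n$. Read $\operatorname{sign}(Z_k)$ by Lemma 4 with $\kappa=1$, $u=O(N)$ and $v=L$, and project the result onto $[-1,1]$. This gives an admissible $\widetilde\psi$ that equals $\psi$ unless $\xi$ lies in a nonrandom set of length $1/n$. Hence $\mathbb E|\langle\epsilon,\widetilde\psi-\psi\rangle_n|\le2c_Q/n$. By Lemma 2, for large $n$ and some $c'\in(0,1]$,
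$$\mathbb E\langle\epsilon,\widetilde\psi\rangle_n\ge\delta:=c'\sqrt{m/n}.$$
With $f^*$ from Lemma 5 and $a=\delta/(8F)$, define
$$f=(1-a)f^*+aF\widetilde\psi.$$
This function is admissible and bounded by $F$. Since $f^*$ is nonrandom, $\mathbb E\langle\epsilon,f-f_0\rangle_n\ge aF\delta$. Also $\|f-f_0\|_{\sup}^2\le8a^2F^2+CP^{-2\alpha}$. Therefore $\mathbb E\Gamma(f)\ge\delta^2/8-CP^{-2\alpha}$. ∎

### 4.4 From the Gain to the Risk

A large gain forces a large empirical distance from $f_0$. The difficulty is to pass to the population distance, because a network may fit the noise with narrow spikes. The usual comparison of the two norms has a remainder $C\rho$, which can exceed the quantity being bounded; Kur and Rakhlin (2021) point out the same obstacle. We therefore keep a free parameter in the comparison.

**Lemma 6.** *Let Assumption 1 hold, and let $f_0$ and the members of $\mathcal F$ be bounded by $F$. For an estimator $\widehat f$ in $\mathcal F$, put $U=\mathbb E\|\widehat f-f_0\|_n^2$, $H=H_n(\mathcal F)$ and $D(f_0)=\inf_{f\in\mathcal F}\|f-f_0\|_{L^2}^2$. Then, for every $\tau>0$,*
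$$2\,\mathbb E\langle\epsilon,\widehat f-f_0\rangle_n\le\tau U+\frac{\min(2H/n,1)}\tau+\frac{2+4F\tau}n,\tag{4.2}$$
$$\tau U\le e^\tau\Big(R+\frac{12F^2}n\Big)+\frac{4F^2H}n,\tag{4.3}$$
$$R\le4\{D(f_0)+\Delta\}+\frac{C(H+1)}n.\tag{4.4}$$

*Proof of Lemma 6.* By Jensen's inequality, if at most $e^H$ variables $V_j$ satisfy $\mathbb Ee^{V_j}\le1$, then $\mathbb E\max_jV_j\le H$. We use this fact twice.

First condition on the design. Apply the fact to $V=\tau n\langle\epsilon,g\rangle_n-\tau^2n\|g\|_n^2/2$, where $g=f-f_0$ and $f$ runs through a $1/n$-cover of $\mathcal F$ at the design points. Replacing $\widehat f$ by a nearest element of the cover gives
$$2\,\mathbb E\langle\epsilon,\widehat f-f_0\rangle_n-\tau U\le\frac{2H}{\tau n}+\frac{2+4F\tau}n.$$
The left side is also at most $1/\tau$, since $2\epsilon g-\tau g^2\le\epsilon^2/\tau$. This proves (4.2).

Next we use an enlarged shadow sample, as in Catoni (2007). Draw an i.i.d. array $(\mathbf X_{ij})_{i,j\le n}$ from $Q$ and independent uniform indices $J_i\in\{1,\dots,n\}$, and let $\mathbf X_i=\mathbf X_{iJ_i}$. For $u_f=(f-f_0)^2/(4F^2)\in[0,1]$, put
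$$T(f)=\sum_iu_f(\mathbf X_i),\qquad\overline T(f)=\frac1n\sum_{i,j}u_f(\mathbf X_{ij}).$$
For every real $\tau$ and $u\in[0,1]$, convexity gives $e^{\tau u}\le1+(e^\tau-1)u$. Hence, conditionally on the array and for fixed $f$,
$$\mathbb E\exp\{\tau T(f)-(e^\tau-1)\overline T(f)\}\le1.$$
Take a $1/n$-cover at the $n^2$ points of the array. Passing to a nearest element changes each of $T$ and $\overline T$ by at most one. Thus
$$\tau\,\mathbb ET(\widehat f)-(e^\tau-1)\,\mathbb E\overline T(\widehat f)\le H+|\tau|+|e^\tau-1|.$$
We have $4F^2\,\mathbb ET(\widehat f)=nU$. The unselected points are independent of $\widehat f$, so $4F^2\,\mathbb E\overline T(\widehat f)=U+(n-1)R$. Since $|U-R|\le4F^2$,
$$\tau U-(e^\tau-1)R\le\frac{4F^2}n\big(H+|\tau|+2|e^\tau-1|\big).$$
For $\tau>0$ this yields (4.3). For $\tau=-1$ it yields $R\le2U+8F^2(H+3)/n$.

Finally, $\mathbb E\Gamma(f)=-\|f-f_0\|_{L^2}^2$ for fixed $f$, so $\mathbb E\Gamma(\widehat f)\ge-D(f_0)-\Delta$. Inequality (4.2) with $\tau=1/2$ then gives $U\le2\{D(f_0)+\Delta\}+C(H+1)/n$, and (4.4) follows. ∎

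We can now prove the main result.

*Proof of Theorem 1.* Let $A\ge A_1$ be an integer that serves in Proposition 1 and in Proposition 2 below. Put
$$A_0=16A,\qquad N'=\lfloor N/A\rfloor,\qquad L'=\lfloor L/A\rfloor,\qquad P'=N'^2L'^2\log N'.\tag{4.5}$$
Then $N'\ge16$, $P'\asymp P$, and $n\le P'^{2/\gamma}$ for large $n$. Applied to $(N',L')$, our constructions produce members of $\mathcal F$. Lemma 5 gives $D(f_0)\le CP^{-2\alpha}$, so (3.1) follows from (4.4).

Suppose that $P\ge C_1n\phi_n$, and put $\bar\rho=\min(\rho,1)$. Then $P^{-2\alpha}\le C_1^{-(2\alpha+1)}\rho$, and also $P^{-2\alpha}\to0$. For large $C_1$ and $n$, Proposition 1 therefore gives
$$\mathbb E\sup_{\mathcal F}\Gamma\ge c_1\bar\rho.$$
If $\Delta\ge c_1\bar\rho/2$, then (3.2) holds because $\bar\rho\ge\rho e^{-\rho}$. Otherwise (4.2) gives
$$\frac{c_1\bar\rho}2\le\mathbb E\Gamma(\widehat f)\le\tau U+\frac{C\bar\rho}\tau+\frac{C(1+\tau)}n.$$
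Choose for $\tau$ a large constant. As $n\bar\rho\to\infty$, we obtain $U\ge c_2\bar\rho$.

Now apply (4.3) with $\tau=8F^2C_0\rho/(c_2\bar\rho)$, which is at most $C(1+\rho)$. Its left side is at least $8F^2C_0\rho$, and its last term is at most $4F^2C_0\rho$. Hence
$$R+\frac{12F^2}n\ge4F^2C_0\,\rho\,e^{-C(1+\rho)},$$
which proves (3.2). Under the conditions of (3.3) we have $P^{-2\alpha}\le\rho$, $e^{-C\rho}\ge c$ and $1/n=o(\rho)$. So (3.3) follows from (3.1) and (3.2). ∎

## 5 Exact Rates for Standard Architectures

Schmidt-Hieber (2020) uses family (b) of Lemma 1, with $s\asymp n\phi_n\log n$ and all widths at least $cn\phi_n$.

**Corollary 1.** *Let Assumption 1 hold and let $\mathcal F$ be this class. Suppose that $L\to\infty$, that $L\le(n\phi_n)^{1-\delta}$ for some fixed $\delta>0$, and that $\phi_nL\log^2n=O(1)$. Then every least squares estimator satisfies*
$$R(\widehat f,f_0)\asymp\phi_nL\log^2n\qquad\text{uniformly over }f_0\in\mathcal G.$$
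*For the recommended depth $L\asymp\log n$, the risk has exact order $\phi_n\log^3n$.*

*Proof of Corollary 1.* In Lemma 1(b) we have $N\le\sqrt s=o(n\phi_n)$, so the width condition holds. Moreover $N^2\asymp s/L\ge c(n\phi_n)^\delta$, so $\log N\asymp\log n$. Thus $P\asymp sL\log n\asymp n\phi_nL\log^2n$, and (3.3) applies. ∎

His upper bound is therefore sharp, and the factor can be removed only by changing the estimator. For instance, with $L\asymp\log n$, the sparsity $s\asymp n\phi_n/\log^2n$ gives $P\asymp n\phi_n$, and (3.1) then gives the rate $\phi_n$.

Lemma 1(c) and (3.3) settle other architectures in the same way. In the last two rows below, $\mathcal G$ is a $\beta$-Hölder ball.

| Architecture | Width | Depth | Order of the risk |
|---|---|---|---|
| Kohler and Langer (2021), wide | $\sqrt{n\phi_n}$ | $\log n$ | $\phi_n\log^3n$ |
| Kohler and Langer (2021), deep | large constant | $\sqrt{n\phi_n}\log n$ | $\phi_n\log^2n$ |
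| Farrell et al. (2021) | $n^{\frac d{2\beta+2d}}\log^2n$ | $\log n$ | $n^{-\frac\beta{\beta+d}}\log^7n$ |
| Liu et al. (2019), $\beta>d/2$ | $n^{\frac d{2\beta+d}}$ | $\log n$ | $n^{-\frac{2\beta-d}{2\beta+d}}\log^3n$ |

Each row holds under Assumption 1, for any estimator with $\Delta=o(\rho)$ over the networks bounded by $F$. The constants depend on $F$, so the table does not cover truncation at a growing level after fitting, which Kohler and Langer use. The last row shows that an architecture can contain a minimax estimator although training it to convergence loses a power of $n$.

## 6 Network Estimation Beyond the Interpolation Threshold

The lower bound (3.2) decays once $P$ exceeds $n$. This section shows that the decay is real. Liu et al. (2019) consider the best network estimator in the worst case. We add the training gap to their criterion and study
$$\mathcal M_n=\inf_{\widehat f\in\mathcal F}\ \sup_{f_0\in\mathcal G}\big\{R(\widehat f,f_0)+\Delta(\widehat f,f_0)\big\}.$$

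**Assumption 3.** For all large $n$, the minimax risk over $\mathcal G$ is at least $c\phi_n$.

Under Assumption 1, this holds for Hölder balls (Stone, 1982). It also holds when $K$ is large and $t_i\le\min(d_0,\dots,d_{i-1})$ for all $i$ (Schmidt-Hieber, 2020, Theorem 3).

**Theorem 2.** *Let Assumptions 1–3 hold with $N,L\ge A_0$. For large $n$,*
$$c\big\{\phi_n+P^{-2\alpha}+\rho e^{-C\rho}\big\}\le\mathcal M_n\le C\big\{\phi_n+P^{-2\alpha}+\rho e^{-c\rho}\big\}.$$

As $P$ grows, $\mathcal M_n$ falls to order $\phi_n$ at $P\asymp n\phi_n$, rises linearly to order one at $P\asymp n$, and then falls exponentially. This is a double descent curve in the sense of Belkin et al. (2019). In particular, $\mathcal M_n\to0$ if and only if $\min(\rho,1/\rho)\to0$. For $P\ge n$, the minimax rate requires $P\ge cn\log n$ and is attained when $P\ge Cn\log n$. We do not identify the constant in the exponent.

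For the upper bound we add spikes to a pilot estimator, as do Mücke and Steinwart (2019) and Lin et al. (2021). The issue is how many bits the spikes need. The memorization bound of Yang and Yang (2026) uses $P$ of order $n\log n$ for polynomially separated points. We spend $O(\kappa)$ bits per point and miss a fraction $O(2^{-\kappa})$ of the points. The allocation rule is a parking process on a tree (Lackner and Panholzer, 2016), used in the manner of multilevel hashing (Broder and Karlin, 1990).

Let $m$ be a power of two with $8ec_Qn\le m<16ec_Qn$, and let $1\le\kappa\le\log_2n$ be an integer. For $j=0,\dots,\kappa$, the *cells of level $j$* are the dyadic intervals of length $2^j/m$ in $[0,1)$. Process $\xi_1,\dots,\xi_n$ in order. Each point occupies the free cell of lowest level that contains it. If there is none, the point is *lost*.

**Lemma 7.** *Each point is lost with probability at most $2^{-\kappa}$.*

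*Proof of Lemma 7.* Condition on $\xi_i$. The cell of level $\kappa$ that contains it is the root of a binary tree of cells. Suppose that $\xi_i$ is lost. At that moment, let $\mathcal T$ be the connected component of the root among the occupied cells of this tree. It has $k\ge\kappa+1$ cells.

The occupant of a cell of $\mathcal T$ found all lower cells containing it occupied, so its cell of level zero belongs to $\mathcal T$. Hence at least $k$ other points lie in the level-zero cells of $\mathcal T$, whose total length is at most $k/m$. A binary tree has at most $4^k$ subtrees with $k$ nodes that contain the root. The probability is therefore at most
$$\sum_{k>\kappa}4^k\binom nk\Big(\frac{c_Qk}m\Big)^k\le\sum_{k>\kappa}\Big(\frac{4ec_Qn}m\Big)^k\le2^{-\kappa}.\qquad∎$$

**Proposition 2.** *Let Assumption 1 hold. Let $N\ge16$, $L\ge1$, $P=N^2L^2\log N$, and let $1\le\kappa\le\min(P/n,\log_2n)$ be an integer. Let $\widehat f_{\rm pilot}\in\mathcal N(A_1N,A_1L)$ be an estimator bounded by $F$. For a constant $A$, there is an estimator $\widehat f_{\rm net}\in\mathcal N(AN,AL)$, bounded by $F$, such that for all $f_0\in\mathcal G$,*
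$$\mathbb E\|\widehat f_{\rm net}-\widehat f_{\rm pilot}\|_{L^2}^2\le C2^{-\kappa},\qquad\mathbb E\Big[\mathcal L_n(\widehat f_{\rm net})-\frac1n\sum_i(Y_i-\operatorname{clip}Y_i)^2\Big]\le C2^{-\kappa}.$$

*Proof of Proposition 2.* Divide $[0,1)$ into *slots* of length $2^{-\kappa}/m$. Choose labels $\ell_i\in\{1,\dots,2^\kappa\}$ such that $-F+2^{1-\kappa}F\ell_i$ is within $2^{1-\kappa}F$ of $\operatorname{clip}Y_i$. Define the order-one spline
$$S(\xi)=\sum_{i\text{ not lost}}\ell_i\,\mathbf 1\{\xi\text{ lies in the slot of }\xi_i\}.$$

*Step 1: a network for $S$.* Lemma 3 with $\eta=2^{-\kappa}$ computes the slot index $k=\lfloor2^\kappa m\xi\rfloor$ outside a nonrandom set $\mathcal E$ of length $2^{-\kappa}$. Divide $k$ by $2^{j+\kappa}$. The quotient identifies the cell of level $j$, and the remainder $k_j<4^\kappa$ is the position of the slot in that cell.

For each cell of level $j$, store the position $p$ and the label $\ell$ of its occupant, with $p=\ell=0$ if the cell is free. The contribution of level $j$ to $S$ is
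$$S_j=\sigma(\ell-2^\kappa|k_j-p|).$$
This requires two tables of $m2^{-j}$ words of $2\kappa$ bits, or $O(2^{-j}P)$ bits in all. Note that $\kappa\le\log_2P$.

If $N\ge L$, apply Lemma 4 with $u=\lceil C2^{-j/2}N\rceil$ and $v=L$, and add the levels by (R3). The depth is $O(L)$. The width is $O(N+\kappa\sqrt N)=O(N)$, because $\kappa=O(\log N)$.

If $N<L$, take $u=\lceil CN\rceil$ and $v=\lceil2^{-j/2}L\rceil$, and add the levels by (R4). The width is $O(N)$. The depth is $O(L+\kappa\lambda)=O(L)$, because $\kappa$ and $\lambda$ are $O(\log L)$.

In both cases we obtain an admissible $\widetilde S$ that equals $S$ outside $\mathcal E$.

*Step 2: correcting the pilot.* Define the admissible function
$$\widehat f_{\rm net}=\operatorname{clip}\Big\{-F+2^{1-\kappa}F\widetilde S+\sigma\big(\widehat f_{\rm pilot}+F-2F\widetilde S\big)\Big\}.$$
It equals $\widehat f_{\rm pilot}$ wherever $\widetilde S=0$. The remaining values of $\xi$ have total length at most $2^{-\kappa}(1+n/m)$, which proves the first bound.

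Call $i$ *good* if $\xi_i$ is not lost, is alone in its slot, and lies outside $\mathcal E$. This event depends only on the design. By Lemma 7, it fails with probability at most $(1+c_Qn/m+c_Q)2^{-\kappa}$. For good $i$ we have $\widetilde S(\xi_i)=\ell_i\ge1$, so the last term in $\widehat f_{\rm net}(\mathbf X_i)$ vanishes. Hence, for every $i$,
$$|\widehat f_{\rm net}(\mathbf X_i)-\operatorname{clip}Y_i|\le2F\big(2^{-\kappa}+\mathbf 1\{i\text{ is not good}\}\big).$$
The excess squared loss at $i$ is at most this quantity times $2|\epsilon_i|+4F$. Taking expectations proves the second bound. ∎

*Proof of Theorem 2.* A class of continuous functions on $\Omega$ is separable in the sup norm. It therefore admits an estimator whose loss is within $1/n$ of the infimum, which we call a near-minimizer. Let $N',L',P'$ be as in (4.5).

*Upper bound.* If $P'<n$, then $\rho=O(1)$, and (3.1) applied to a near-minimizer suffices.

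Suppose that $P'\ge n$. Move from $(16,1)$ to $(N',L')$ by raising one coordinate by one at a time. Each move multiplies the capacity by at most four. So, for large $n$, some $N_0\le N'$ and $L_0\le L'$ have capacity $P_0\in[n\phi_n,4n\phi_n]$. Let $\widehat f_{\rm pilot}$ be a near-minimizer over the members of $\mathcal N(A_1N_0,A_1L_0)$ bounded by $F$. By Lemma 1(a), Lemma 5 and (4.4), its risk is $O(P_0^{-2\alpha}+P_0/n)=O(\phi_n)$.

Apply Proposition 2 to $(N',L')$ with $\kappa=\lfloor\min(P'/n,\log_2n)\rfloor$. No member of $\mathcal F$ has loss below $n^{-1}\sum_i(Y_i-\operatorname{clip}Y_i)^2$. Since $\rho\ge1$, the estimator $\widehat f_{\rm net}\in\mathcal F$ satisfies
$$R+\Delta\le C(\phi_n+2^{-\kappa})\le C(\phi_n+\rho e^{-c\rho}).$$

*Lower bound.* Assumption 3 gives $\mathcal M_n\ge c\phi_n$. If $P\ge C_1n\phi_n$, then $P^{-2\alpha}\le\phi_n$, and (3.2) supplies the remaining term because $1/n\le\phi_n$.

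If $P<C_1n\phi_n$, then $\rho=O(\phi_n)$, and it remains to prove $\mathcal M_n\ge cP^{-2\alpha}$. We use an argument of Schmidt-Hieber (2020, Lemma 1). Let $n'=\lceil(C_2P)^{2\alpha+1}\rceil$ for a large constant $C_2$, so that $P/n'\le\phi_{n'}/C_2$. If $n'>n$, then $P^{-2\alpha}=O(\phi_n)$ and we are done. Otherwise $H_{n'}(\mathcal F)\le C_0P$. Apply Assumption 3 and (4.4) to a near-minimizer based on $n'$ observations:
$$c\phi_{n'}\le4\sup_{f_0\in\mathcal G}D(f_0)+C\phi_{n'}/C_2.$$
For large $C_2$ this gives $\sup_{\mathcal G}D\ge cP^{-2\alpha}$. Every estimator in $\mathcal F$ has $R\ge D(f_0)$, which finishes the proof. ∎

## References

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10.

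Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proc. Natl. Acad. Sci.* 116.

Broder, A. Z. and Karlin, A. R. (1990). Multilevel adaptive hashing. *SODA*.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? *Ann. Statist.* 52.

Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica* 89.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.

Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. arXiv:2102.12066.

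Lackner, M.-L. and Panholzer, A. (2016). Parking functions for mappings. *J. Combin. Theory Ser. A* 142.

Lin, S.-B., Wang, Y. and Zhou, D.-X. (2021). Generalization performance of empirical risk minimization on over-parameterized deep ReLU nets. arXiv:2111.14039.

Liu, R., Boukai, B. and Shang, Z. (2019). Optimal nonparametric inference via deep neural network. arXiv:1902.01687.

Mücke, N. and Steinwart, I. (2019). Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Ou, W. and Bölcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48. arXiv:1708.06633.

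Shen, Z., Yang, H. and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Yang, X. and Yang, Y. (2026). Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

## Appendix

### A.1 Proof of Lemma 1

A member of $\mathcal N(N,L)$ has at most $(d+2)N^2L$ parameters, so each family contains $\mathcal N(N,L)$. It remains to bound $H_n$. We will use $\log n\le\gamma^{-1}\log P=O(L\log N)$.

In cases (a) and (b), at most $s=O(N^2L)$ parameters are nonzero. After deleting idle neurons, we may regard all widths as equal to $s$. There are then at most $(Cs^2L)^s$ supports. Fix a support with $s_l$ entries in layer $l$. Layer $l$ multiplies both the bound $\max(1,\|\cdot\|_\infty)$ on the activations and the size of a perturbation by at most $1+s_l$. So the output is Lipschitz in each parameter, uniformly on $\Omega$, with constant
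$$\prod_{l=1}^{L+1}(1+s_l)\le V:=\Big(1+\frac s{L+1}\Big)^{L+1}=N^{O(L)}.$$
Partition the parameter values into cubes of side $1/(nsV)$, and choose one member of $\mathcal F$ from each cube that contains one. This gives
$$H_n\le s\log(Cs^2L)+s\log(2nsV+1)=O(sL\log N)=O(P).$$

In case (c) we follow Bartlett et al. (2019) and Goldberg and Jerrum (1995). By the theorem of Warren (1968), in the form used by the latter, $M$ polynomials of degree at most $k$ in $W$ variables have at most $(CMk)^W$ sign patterns. Here $W=O(N^2L)$.

Fix $n^2$ points. Record at each of them the signs of all preactivations, and the signs of $f-j/n$ for the integers $|j|\le Fn+1$. Two members of $\mathcal F$ with the same record are within $1/n$ at these points. Once the signs in the earlier layers are fixed, the quantities in the next layer are polynomials of degree at most $L+1$ in the parameters. Counting layer by layer gives
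$$H_n\le W(L+1)\log(Cn^3NL),$$
which is $O(P)$ when $N\ge n^\gamma$ and $L\le n$.

When $N=O(1)$, list instead the polynomials for all $2^{NL}$ activation patterns at each point. Their signs determine the record, and there are $O(2^{NL}n^3NL)$ of them. One application of Warren's theorem gives $H_n=O(W(L+\log n))=O(P)$. ∎

### A.2 Proof of Lemma 5

Theorem 3.1 of Nagler (2026) states the following. For $\beta>0$ and $t\in\mathbb N$, there are constants $A,C$ such that, for all $N\ge2$ and $L\ge1$, each function in the unit $\beta$-Hölder ball on $[0,1]^t$ is within $C(N^2L^2\log N)^{-\beta/t}$ of a member of $\mathcal N(AN,AL)$ in the sup norm.

Consider a component of $g_i$. If $I_i$ has length at most $P^{-\max(\beta_i,1)}$, a constant approximates the component within $CP^{-\beta_i}$. Otherwise, rescaling $I_i$ to $[0,1]$ is a small map, and the rescaled component has bounded Hölder norm. In either case we obtain an admissible approximation with error $CP^{-\beta_i/t_i}$. Project it onto $I_{i+1}$, which does not increase the error, and call the resulting vector map $\widetilde g_i$.

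By (R2) and (R3), $f^*=\widetilde g_q\circ\dots\circ\widetilde g_0$ is admissible, and it is bounded by $K\le F$. Each $g_l$ is Hölder continuous with exponent $\min(\beta_l,1)$. Replacing $g_0,\dots,g_q$ by their approximations one at a time, in this order, gives
$$\|f^*-f_0\|_{\sup}\le C\sum_{i=0}^q\big(P^{-\beta_i/t_i}\big)^{\prod_{l>i}\min(\beta_l,1)}\le CP^{-\alpha}.\qquad∎$$

### A.3 Index of Symbols

* $R,\Delta$: risk and training gap; see Section 1.
* $\mathcal G,\alpha,\phi_n$: regression class, its exponent and its rate; see Section 2.
* $H_n$: entropy at $n^2$ points and radius $1/n$; see Section 2.
* $P,\rho$: the capacity $N^2L^2\log N$ and the ratio $P/n$; see Section 3.
* $\Gamma,\psi$: gain and sign pilot; see Sections 4 and 4.1.
* $r,b,\lambda$: bits per digit, base, and order of the depth of a small map; see Section 4.2.
* $U,D(f_0)$: expected squared empirical distance and squared approximation error; see Lemma 6.
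* $N',L',P'$: reduced width, depth and capacity; see (4.5).
* $\kappa$: word length in Lemma 4, and precision of the spikes in Section 6.
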